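\documentclass{scrartcl}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\E}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Lag}{Lag}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dive}{div}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}

\begin{document}
\title{Sharp conditioning of the ordinary differential equation for regularized semi-discrete optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nenna, Omarov and Pass solve semi-discrete optimal transport by integrating an ordinary differential equation (ODE) in the entropic regularization parameter. For $\mathcal C^1$ twisted costs and a source density bounded above and below on a convex body, they bound the dual Hessian near the solution from below by a multiple of $\underline\mu/N$, where $N$ is the number of target points and $\underline\mu$ the smallest weight. Under the same hypotheses we show that the factor $1/N$ cannot be improved, and that the target-independent variance inequality used to derive it fails. We then find the exact worst-case order, in $N$ and in the regularization, of the best constant in that inequality, which is also the condition number of the Cauchy problem. For bounded targets and vanishing regularization it is $N\omega(1/N)$ among costs whose gradient has modulus of continuity $\omega$, and $N^{(2-p)/n}$ for the $p$-th power of the distance in $\R^n$, $1\le p\le2$. For a strictly convex $\mathcal C^1$ cost $h(x-y)$, it stays bounded over bounded targets if and only if $\nabla h$ is locally Lipschitz. Finally, the endpoint of the ODE depends on the initial condition with modulus $\omega$ in the maximum norm, uniformly in the target, and this is sharp.
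\end{abstract}

\section{Introduction}\label{sec:intro}

Optimal transport (OT) asks for the cheapest coupling of two probability measures, and entropic regularization \cite{Cuturi} is one of the main tools for computing it. We are concerned with the semi-discrete case \cite{MerigotThibert}, where the source $\rho$ has a density and the target is $\mu=\sum_{i=1}^N\mu_i\delta_{y_i}$. Throughout, the density is bounded above and below on a convex body $X\subset\R^n$.

Nenna, Omarov and Pass \cite{NOP} study the family of problems
\begin{equation}\label{primal}
\min_{\gamma\in\Pi(\rho,\mu)}\ t\int c\dd\gamma+(1-t)\Ent(\gamma\,|\,\rho\otimes\mu),\qquad t\in[0,1],
\end{equation}
where $\Pi(\rho,\mu)$ is the set of couplings and $\Ent$ is the relative entropy. (Their reference measure differs from ours, which only adds a constant.) They characterize the dual solutions $\psi(t)\in\R^N$ by a Cauchy problem and integrate it numerically up to $t=1$; see \cite{CNOP} for an extension. The Hessian of the dual functional $\Phi$ is inverted at each step. For $\mathcal C^1$ twisted costs, \cite[Theorem 2.8]{NOP} bounds its smallest nontrivial eigenvalue near $\psi(1)$ from below by a multiple of $\underline\mu/N$, uniformly in $t$, where $\underline\mu=\min_i\mu_i$. The proof starts from a variance inequality, which along the trajectory reads
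\begin{equation}\label{varineq}
\Var_\mu(v)\le\kappa\,\langle v,\nabla^2_{\psi,\psi}\Phi\,v\rangle\qquad\forall v\in\R^N,
\end{equation}
and in which $\kappa$ is said to depend only on the source and on the Lipschitz constant of $c$.

For the quadratic cost, a target-independent inequality \eqref{varineq} is a theorem of Delalande \cite[Theorem 3.2]{Delalande}, following \cite{DM}. Estimates of this kind are also known for semiconcave costs \cite{CDV}, for squared Riemannian distances \cite{KLM} and, in an $L^1$ form, on RCD spaces \cite{HZ}. Mischler and Trevisan \cite{MT} treat all powers $|x-y|^p$ with $p>1$ and obtain H\"older stability of potentials in $L^2$. For the unregularized Hessian and smooth costs, eigenvalue bounds polynomial in $N$ appear in \cite{KMT,BK}. Since \eqref{varineq} gives the eigenvalue bound $\underline\mu/\kappa$, one might expect the factor $1/N$ in \cite{NOP} to be removable.

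We show that it is optimal (Proposition \ref{prop:optimal}), and that \eqref{varineq} does not hold with a target-independent constant for all $\mathcal C^1$ twisted costs. The eigenvalue bound of \cite{NOP} is nevertheless true, and we prove it by another argument (Proposition \ref{prop:repair}). Our main result, Theorem \ref{thm:sharp}, gives the worst-case order of the best $\kappa$ over bounded targets with at most $N$ points, for every modulus of continuity of $\nabla_xc$. The lower bounds are attained with the uniform source on a cube. For $1<p\le2$ the orders are
\begin{align*}
&\min\{N,\,(1-t)^{-1/p}\}^{2-p}&&\text{among costs of class $\mathcal C^{1,p-1}$ in $x$},\\
&\min\{N^{1/n},\,(1-t)^{-1/p}\}^{2-p}&&\text{for the cost }|x-y|^p/p,
\end{align*}
and the second line also holds for $p=1$. We are not aware of an earlier determination of either dependence on $N$. The best $\kappa$ is exactly the factor by which the ODE can amplify an infinitesimal error in its initial condition, measured by the standard deviation under $\mu$.

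Three further results accompany this one. For $|x-y|^p/p$ with $1<p<2$, the conditioning near $t=1$ degenerates along \emph{every} sequence of targets in $X$ that converges to $\rho$ (Theorem \ref{thm:every}). Among strictly convex $\mathcal C^1$ costs $h(x-y)$, a bound uniform over bounded targets holds exactly when $\nabla h$ is locally Lipschitz (Theorem \ref{thm:iff}). For finite errors in the maximum norm, the map $\psi(0)\mapsto\psi(1)$ has the modulus of continuity of $\nabla_xc$, uniformly in the target, and in general no better one (Theorem \ref{thm:flow} and Proposition \ref{prop:flowsharp}). All of these statements concern the exact ODE, not the step count of a particular discretization.

\paragraph{Overview of the paper}
Section \ref{sec:theory} defines the condition number and proves the upper bounds. Section \ref{sec:ODE} contains the two results on well-posedness uniformly in the target. Section \ref{sec:examples} gives the examples and the matching lower bounds. One longer proof is placed in Appendix \ref{appendix}.

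\section{Entropic optimal transport and the conditioning of the ODE}\label{sec:theory}

Let $X\subset\R^n$ be compact and convex, with nonempty interior and diameter $D$. Let $Y=\{y_1,\dots,y_N\}\subset\R^n$ with $N\ge2$, and write $c_i=c(\cdot,y_i)$. A \emph{modulus} is a continuous, concave, strictly increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(1)=1$. Thus $\omega(r)/r$ is nonincreasing and $\omega(ar)\le\max\{1,a\}\omega(r)$. We assume:
\begin{itemize}
\item[(H1)] $\rho$ is a probability density on $X$ with $0<\underline m\le\rho\le\overline m$. We put $\theta=\overline m/\underline m$.
\item[(H2)] $\mu$ is a probability vector with $\mu_i\ge\underline\mu>0$ for all $i$.
\item[(H3)] Each $c_i$ is $\mathcal C^1$ on $X$, with $|\nabla c_i|\le L$ and $|\nabla c_i(x)-\nabla c_i(x')|\le L\,\omega(|x-x'|)$. The cost is twisted: $\nabla c_i(x)\ne\nabla c_j(x)$ for $i\ne j$.
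\end{itemize}
These are the hypotheses of \cite{NOP} in quantitative form. Indeed, a $\mathcal C^1$ cost satisfies the bounds in (H3) for some $L$ and $\omega$, uniformly for $y$ in a compact set.

For $t\in[0,1)$, the dual of \eqref{primal} consists in minimizing
\[
\Phi(\psi,t)=(1-t)\int_X\log\sum_{k=1}^Ne^{\frac{\psi_k-tc_k(x)}{1-t}}\dd\rho(x)-\sum_{k=1}^N\psi_k\mu_k .
\]
Given $(\psi,t)$, set
\[
\beta=\frac t{1-t},\qquad
\pi_i(x)=\frac{e^{(\psi_i-tc_i(x))/(1-t)}}{\sum_ke^{(\psi_k-tc_k(x))/(1-t)}},\qquad
\widehat\mu=\int_X\pi\dd\rho .
\]
For families $V,W$ of scalars or vectors indexed by $i$, we write
\[
\Cov_\pi(V,W)=\sum_{i<j}\pi_i\pi_j\langle V_i-V_j,W_i-W_j\rangle,\qquad \Var_\pi(V)=\Cov_\pi(V,V).
\]
Then $\nabla_\psi\Phi=\widehat\mu-\mu$ and
\[
\E(v):=\langle v,\nabla^2_{\psi,\psi}\Phi(\psi,t)v\rangle=\frac1{1-t}\int_X\Var_{\pi(x)}(v)\dd\rho(x).
\]
This form is positive definite on $\one^\perp$, and we denote its smallest eigenvalue there by $\lambda_{\min}(\psi,t)$. The minimizer $\psi(t)\in\one^\perp$ is the unique solution in $\one^\perp$ of the Cauchy problem \cite[Theorem 3.1]{NOP}
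\begin{equation}\label{cauchy}
\boxed{\ \nabla^2_{\psi,\psi}\Phi(\psi(t),t)\,\psi'(t)+\partial_t\nabla_\psi\Phi(\psi(t),t)=0,\qquad
\psi(0)=\log\mu-\tfrac1N\textstyle\sum_k\log\mu_k .\ }
\end{equation}
The weights enter only through the initial condition, and the equation says that $\widehat\mu$ is conserved. In particular, every $(\psi,t)\in\one^\perp\times[0,1)$ lies on the trajectory of some target, namely $\widehat\mu$.

Let $S_t:\one^\perp\to\one^\perp$ be the flow $\psi(0)\mapsto\psi(t)$. As $t\to1$, $\psi(t)$ converges to the unregularized solution $\psi(1)=:S_1\psi(0)$. Its Laguerre cells have masses $\mu_i$, where
\[
\Lag_i(\psi)=\{x\in X:\ \psi_i-c_i(x)\ge\psi_k-c_k(x)\ \ \forall k\};
\]
see \cite[Remark 3.2]{NOP} and \cite{MerigotThibert}. By the twist condition, distinct cells overlap in null sets.

\begin{defn}[Condition number]
For $t\in[0,1)$, let $\kappa(\psi,t)$ be the maximum of $\Var_{\widehat\mu}(v)/\E(v)$ over nonconstant $v\in\R^N$.
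\end{defn}

\subsection{Preliminary results on the condition number}

\begin{lem}
Equip $\one^\perp$ with the norm $\Var_\mu(\cdot)^{1/2}$. For $t<1$, the differential of $S_t$ at $\psi(0)$ has operator norm $\kappa(\psi(t),t)$.
\end{lem}
\begin{proof}
Let $H_t$ be the Hessian at $(\psi(t),t)$ on $\one^\perp$. Differentiating the conservation of $\widehat\mu$ with respect to the initial condition gives $DS_t=H_t^{-1}H_0$. The quadratic form of $H_0$ is $\Var_\mu$. The operator $H_t^{-1}H_0$ is self-adjoint and positive for this form, and its largest eigenvalue is $\max_v\langle v,H_0v\rangle/\langle v,H_tv\rangle$.
\end{proof}

For the rest of this section, fix $\psi,v\in\R^N$ and $t\in[0,1)$, and define on $X$
\[
w=\sum_i\pi_iv_i,\qquad Q=\frac{\Var_\pi(v)}{1-t},\qquad R=\beta\Var_\pi(\nabla c).
\]
Thus $\E(v)=\int Q\dd\rho$, and the law of total variance gives
\begin{equation}\label{total}
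\Var_{\widehat\mu}(v)=(1-t)\,\E(v)+\Var_\rho(w).
\end{equation}
In particular $\kappa\ge1-t$. The next computation, with $V=\nabla c$, is used by Han and Zhu for heat kernels \cite[Lemmas 2.5--2.8]{HZ}.

\begin{lem}\label{lem:parts}
We have $|\nabla w|^2\le QR$. Moreover, let $K\subset X$ be a convex body with outer normal $\nu$, and let $V_1,\dots,V_N$ be continuous $W^{1,1}$ vector fields on $K$. Then
\begin{equation}\label{parts}
\beta\int_K\Cov_\pi(V,\nabla c)\dd x=\int_K\sum_i\pi_i\dive V_i\dd x-\int_{\partial K}\sum_i\pi_i\langle V_i,\nu\rangle\dd\mathcal H^{n-1}.
\end{equation}
\end{lem}
\begin{proof}
Differentiation gives
\begin{equation}\label{dpi}
\nabla\pi_i=-\beta\pi_i\Big(\nabla c_i-\sum_j\pi_j\nabla c_j\Big).
\end{equation}
By Cauchy--Schwarz, $|\nabla w|^2\le\beta^2\Var_\pi(v)\Var_\pi(\nabla c)=tQR$. The identity \eqref{parts} is the divergence theorem for $\sum_i\pi_iV_i$.
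\end{proof}

Our bounds are expressed through one function. Let $\ell_t\in(0,1]$ solve $\ell_t\,\omega(\ell_t)=1-t$. For $M\ge1$, put
\begin{equation}\label{Gamma}
\boxed{\ \Gamma(M,t)=\frac{\omega(\ell)}{\ell},\qquad \ell=\max\{1/M,\ell_t\}.\ }
\end{equation}
Note that $\Gamma\ge1$. For $\omega(r)=r^{p-1}$ we have $\Gamma(M,t)=\min\{M,(1-t)^{-1/p}\}^{2-p}$.

\subsection{Strong convexity for general costs}

We first work on a segment. A segment may enter the same cell arbitrarily often, so the number of interfaces it crosses is not controlled by $N$. We therefore represent $\pi$ as the law of a random label moving along the segment, and erase the loops of its path. The jump rates are those of the proportional imitation rule of evolutionary game theory \cite{Schlag}.

\begin{lem}\label{lem:line}
Assume (H3). Let $C_0=4L+(1+D)(2L+L^2)$ and $\Lambda=\min\{2LN,\,C_0\Gamma(N,t)\}$. For all $a,b\in X$,
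\[
(w(b)-w(a))^2\le\Lambda\int_{[a,b]}Q\dd\mathcal H^1 .
\]
\end{lem}
\begin{proof}
Parametrize the segment by arclength $s\in[0,d]$, where $d\le D$. Primes denote derivatives in $s$.

\emph{Step 1: a random label.} Let $(I_s)$ be the right-continuous Markov jump process on $\{1,\dots,N\}$ with initial law $\pi(0)$ and bounded continuous rates
\[
q_{ij}(s)=\beta\,\pi_j(s)\,\big(c_i'(s)-c_j'(s)\big)_+ .
\]
By \eqref{dpi},
\[
\sum_i(\pi_iq_{ij}-\pi_jq_{ji})=\beta\pi_j\sum_i\pi_i(c_i'-c_j')=\pi_j' .
\]
This is the forward Kolmogorov equation, so $I_s$ has law $\pi(s)$.

Almost surely there are finitely many jumps, and a jump from $i$ to $j$ at $s$ satisfies $J_s:=c_i'(s)-c_j'(s)>0$. Let $Z$ be the sum of $(v_{I_s}-v_{I_{s-}})^2/J_s$ over all jumps. Jumps from $i$ to $j$ have mean intensity $\pi_iq_{ij}$, so
\[
\mathbb EZ=\beta\int_0^d\sum_{i,j:\,c_i'>c_j'}\pi_i\pi_j(v_i-v_j)^2\dd s\le\int_0^dQ\dd s .
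\]

\emph{Step 2: erasing loops.} Put $s_0=0$ and $i_0=I_0$. Given $i_k$, let $s_{k+1}=\sup\{s\le d:I_s=i_k\}$. If $i_k=I_d$, stop and set $m=k$. Otherwise set $i_{k+1}=I_{s_{k+1}}$. The labels $i_0,\dots,i_m$ are distinct, so $m+1\le N$. For $1\le k\le m$ the process jumps from $i_{k-1}$ to $i_k$ at $s_k$. Clearly $\sum_{k=1}^mJ_{s_k}\le2LN$. Regrouping the terms and using the concavity of $\omega$, we also get
\begin{align*}
\sum_{k=1}^mJ_{s_k}&=c_{i_0}'(0)-c_{i_m}'(d)+\sum_{k=0}^m\big(c_{i_k}'(s_{k+1})-c_{i_k}'(s_k)\big)\\
&\le2L+LN\omega(D/N)\le C_0N\omega(1/N).
\end{align*}
By Cauchy--Schwarz, $(v_{I_d}-v_{I_0})^2\le Z\sum_{k=1}^mJ_{s_k}$. Since $w(b)-w(a)=\mathbb E(v_{I_d}-v_{I_0})$, the claimed inequality holds with each of the constants $2LN$ and $C_0N\omega(1/N)$.

\emph{Step 3: smoothing.} It remains to obtain the constant $C_0\omega(\ell)/\ell$ for $\ell=\ell_t$. Extend $c_i'$ by the value $c_i'(d)$ beyond $d$, and let $V_i(s)=\ell^{-1}\int_s^{s+\ell}c_i'$. Then
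\[
|V_i|\le L,\qquad|V_i'|\le L\omega(\ell)/\ell,\qquad|V_i-c_i'|\le L\omega(\ell).
\]
We have $\Var_\pi(c')\le2\Cov_\pi(V,c')+\Var_\pi(c'-V)$. The one-dimensional case of \eqref{parts} therefore gives
\[
\beta\int_0^d\Var_\pi(c')\dd s\le2DL\frac{\omega(\ell)}\ell+4L+\frac{DL^2\omega(\ell)^2}{1-t}\le C_0\frac{\omega(\ell)}{\ell}.
\]
We conclude from $|w'|^2\le Q\,\beta\Var_\pi(c')$ and Cauchy--Schwarz.
\end{proof}

To pass from segments to $X$ we use the localization lemma \cite[Corollary 2.4]{KLS}. Let $f_1,f_2$ be continuous on $X$, with $\int_Xf_1\dd x>0$ and $\int_Xf_2\dd x=0$. Then there are $a,b\in X$ and a probability density $g$ on $[0,1]$, equal to the $(n-1)$-th power of a nonnegative affine function, such that
\[
\int_0^1f_1(x_s)g(s)\dd s>0,\qquad\int_0^1f_2(x_s)g(s)\dd s=0,\qquad\text{where }x_s=a+s(b-a).
\]

\begin{thm}[General costs]\label{thm:general}
Assume (H1) and (H3). For all $\psi,v\in\R^N$ and $t\in[0,1)$ we have $\Var_\rho(w)\le\theta D\Lambda\,\E(v)$. Consequently
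\[
\kappa(\psi,t)\le1+\theta D\min\{2LN,\ C_0\,\Gamma(N,t)\}.
\]
\end{thm}
\begin{proof}
Let $\bar w$ be the Lebesgue mean of $w$. By (H1) and \eqref{total}, it suffices to show that $\int_X(w-\bar w)^2\dd x\le D\Lambda\int_XQ\dd x$. Suppose not, and localize with $f_1=(w-\bar w)^2-D\Lambda Q$ and $f_2=w-\bar w$. Let $G$ be the distribution function of $g$. Since $g$ is monotone, $G(1-G)\le g$. By Lemma \ref{lem:line},
\begin{align*}
\int_0^1(w(x_s)-\bar w)^2g\dd s&=\iint_{s<s'}(w(x_{s'})-w(x_s))^2g(s)g(s')\dd s\dd s'\\
&\le D\Lambda\int_0^1Q(x_s)\,G(1-G)\dd s\le D\Lambda\int_0^1Q(x_s)\,g\dd s .
\end{align*}
This contradicts $\int_0^1 f_1(x_s)g\dd s>0$.
\end{proof}

The next statement contains the conclusion of \cite[Theorem 2.8]{NOP} for $t<1$. Its hypothesis holds near $\psi(1)$, because the masses of the cells are continuous in $\psi$.

\begin{proposition}\label{prop:repair}
Assume (H1)--(H3) and $\rho(\Lag_i(\psi))\ge\underline\mu/2$ for all $i$. Then, for all $t\in[0,1)$,
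\[
\lambda_{\min}(\psi,t)\ge\frac{\underline\mu}{4N\,(e^{2\|c\|_\infty}+2\theta LD)} .
\]
\end{proposition}
\begin{proof}
On $\Lag_i(\psi)$ we have $(\psi_k-tc_k)-(\psi_i-tc_i)\le(1-t)(c_k-c_i)$. Hence $\pi_i\ge e^{-2\|c\|_\infty}/N$ there, as in \cite[Lemma 2.7]{NOP}, and so $(v_i-w)^2\le Ne^{2\|c\|_\infty}Q$. For $v\perp\one$ and $a=\int w\dd\rho$, it follows that
\[
\frac{\underline\mu}2|v|^2\le\sum_i\int_{\Lag_i(\psi)}(v_i-a)^2\dd\rho\le2Ne^{2\|c\|_\infty}\E(v)+2\Var_\rho(w).
\]
Now apply Theorem \ref{thm:general} with $\Lambda\le2LN$.
\end{proof}

\subsection{Strong convexity for radial costs}

We now consider costs of the following form.
\begin{itemize}
\item[(H4)] $c(x,y)=h_\omega(|x-y|)$, where $h_\omega(r)=\int_0^r\omega$ for a modulus $\omega$, and $\operatorname{diam}(X\cup Y)\le D'$.
\end{itemize}
The choice $\omega(r)=r^{p-1}$ gives $|x-y|^p/p$, $1<p\le2$. Such a cost satisfies (H3) with $L=\max\{3,D'\}$. Indeed, $z\mapsto\omega(|z|)z/|z|$ is injective. If $|a|\ge|b|>0$ and $\sigma=\big|\frac a{|a|}-\frac b{|b|}\big|$, then $\sigma\le2$ and $\sigma|b|\le|a-b|$. The values of this map at $a$ and $b$ thus differ by at most $\omega(|a|-|b|)+\sigma\omega(|b|)\le3\omega(|a-b|)$.

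The second derivatives of $c_i$ are now large only near $y_i$. This allows us to replace $N$ by $N^{1/n}$, however the points are arranged.

\begin{thm}[Radial costs]\label{thm:radial}
Assume (H1) and (H4). There is a constant $C$, depending only on $X$ and $D'$, such that
\[
\kappa(\psi,t)\le C\theta\,\Gamma(N^{1/n},t)\qquad\text{for all }\psi\in\R^N,\ t\in[0,1).
\]
\end{thm}
\begin{proof}
If $n=1$ or $\ell_t\ge N^{-1/n}$, then $\Gamma(N^{1/n},t)=\Gamma(N,t)$ and Theorem \ref{thm:general} applies. So let $n\ge2$, $\ell=N^{-1/n}$ and $\Gamma=\omega(\ell)/\ell$. We claim that every ball $B$ of radius $s$ satisfies
\begin{equation}\label{growth}
\int_{X\cap B}R\dd x\le C\Gamma s^{n-1}.
\end{equation}
We may assume that $s\le D$ and that $K=X\cap B$ has nonempty interior. Put $r_i=|x-y_i|$. The field $\nabla c_i$ is continuous and locally Lipschitz away from $y_i$, with derivative $O(\omega(r_i)/r_i)$. Since $n\ge2$, it belongs to $W^{1,1}$. Also
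\[
\Delta c_i=\omega'(r_i)+(n-1)\frac{\omega(r_i)}{r_i}\le n\frac{\omega(r_i)}{r_i}.
\]
Separating the points within distance $s\ell$ of $Y$ from the others, and using $N\ell^n=1$, we find
\[
\int_K\max_i\frac{\omega(r_i)}{r_i}\dd x\le|B|\frac{\omega(s\ell)}{s\ell}+N\omega(s\ell)\int_{|z|\le s\ell}\frac{\dd z}{|z|}\le Cs^{n-1}\frac{\omega(s\ell)}\ell\le C\Gamma s^{n-1}.
\]
By convexity, $\mathcal H^{n-1}(\partial K)\le\mathcal H^{n-1}(\partial B)$. Hence \eqref{parts} with $V=\nabla c$ proves \eqref{growth}.

The trace inequality of Meyers and Ziemer \cite{MZ} states that if a measure $\zeta$ gives mass at most $As^{n-1}$ to every ball of radius $s$, for all $s>0$, then $\int|f|\dd\zeta\le C_nA\int|\nabla f|\dd x$ for $f\in\mathcal C_c^\infty(\R^n)$. We take $\dd\zeta=R\,1_X\dd x$. This density is bounded, so the inequality extends to $W^{1,1}(\R^n)$. Sobolev extension and the $L^1$ Poincar\'e inequality on $X$ then give
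\begin{equation}\label{trace}
\int_X|f|R\dd x\le C\Gamma\int_X|\nabla f|\dd x,\qquad\int_X|f|\dd x\le C\int_X|\nabla f|\dd x
\end{equation}
for all $f\in\mathcal C^1(X)$ with $\int_Xf\dd x=0$.

Choose $a\in\R$ so that $f=(w-a)|w-a|$ has zero integral. By Lemma \ref{lem:parts},
\[
\Big(\int_X|\nabla f|\dd x\Big)^2\le4\int_X|f|R\dd x\int_XQ\dd x .
\]
The first inequality in \eqref{trace} yields $\int_X|\nabla f|\dd x\le C\Gamma\int_XQ\dd x$. The second then yields $\int_X(w-a)^2\dd x\le C\Gamma\int_XQ\dd x$. We conclude by (H1) and \eqref{total}.
\end{proof}

\section{Well-posedness of the ODE uniformly in the target}\label{sec:ODE}

For $\omega(r)=r$ we have $\Gamma=1$, and Theorem \ref{thm:general} gives a target-independent bound of the kind known from \cite{Delalande,CDV}. For convex translation-invariant costs, this much regularity is also necessary.

\begin{thm}\label{thm:iff}
Assume (H1), and let $c(x,y)=h(x-y)$ with $h:\R^n\to\R$ strictly convex and $\mathcal C^1$. The following are equivalent:
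\begin{itemize}
\item[(i)] for every ball $B$, $\kappa(\psi,t)$ is bounded uniformly over finite sets $Y\subset B$, vectors $\psi$ and $t\in[0,1)$;
\item[(ii)] $\nabla h$ is locally Lipschitz.
\end{itemize}
\end{thm}
\begin{proof}
Theorem \ref{thm:general} shows that (ii) implies (i). For the converse, recall that $\nabla h$ is a homeomorphism onto an open set, with inverse $\nabla h^*$, where $h^*$ is the Legendre transform \cite[Theorem 26.5]{Rockafellar}. Fix $z_0\in\R^n$ and a closed ball $P$ in that open set, centered at $\nabla h(z_0)$. Choose a closed ball $B\supset X-\nabla h^*(P)$, and let $\bar\kappa$ be the bound given by (i). For $\xi\in P$ and $t\in[1/2,1)$, define
\[
F_t(\xi)=\frac1\beta\int_X\log\Big(\int_Be^{\beta(\langle\xi,x-y\rangle-h(x-y))}\dd y\Big)\dd\rho(x).
\]
Let $\pi_x^{\xi,t}$ be the probability measure on $B$ with density proportional to the inner integrand, and put $\mu^{\xi,t}=\int\pi_x^{\xi,t}\dd\rho(x)$.

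Fix a unit vector $u$. Apply (i) with $Y=B\cap j^{-1}\mathbb Z^n$, $\psi_i=-t\langle\xi,y_i\rangle$ and $v_i=\langle u,y_i\rangle$. As $j\to\infty$ the Riemann sums converge, and we obtain
\[
\partial^2_{uu}F_t(\xi)=\beta\int_X\Var_{\pi_x^{\xi,t}}(\langle u,\cdot\rangle)\dd\rho(x)\ge\frac t{\bar\kappa}\Var_{\mu^{\xi,t}}(\langle u,\cdot\rangle).
\]
Now let $t\to1$. The exponent has the unique maximizer $y=x-\nabla h^*(\xi)\in B$. Hence $F_t\to h^*$ pointwise and boundedly on $P$, and $\mu^{\xi,t}$ converges weakly to a translate of $\rho$. Put $a=\min_{|u|=1}\Var_\rho(\langle u,\cdot\rangle)/\bar\kappa>0$. Testing against nonnegative test functions and using Fatou's lemma, we get $\partial^2_{uu}h^*\ge a$ in the sense of distributions in the interior of $P$. Thus $h^*$ is $a$-strongly convex there, and $\nabla h$ is $a^{-1}$-Lipschitz near $z_0$.
\end{proof}

For less regular costs, the flow still has a modulus of continuity that does not depend on the target.

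\begin{thm}\label{thm:flow}
Assume (H1) and (H3). There is a constant $C$, depending only on $n,\theta,L$ and $D$, such that
\[
\|S_1a-S_1b\|_\infty\le C\,\omega(\|a-b\|_\infty)\qquad\text{for all }a,b\in\one^\perp .
\]
\end{thm}
In particular, if $\nabla_xc$ is Lipschitz in $x$, then $S_1$ is globally Lipschitz in the maximum norm, with a constant independent of $N$, of the weights and of the separation of the points. The proof is a level-set argument in the manner of De Giorgi and Stampacchia, and is given in Appendix \ref{appendix}.

\section{Examples and lower bounds}\label{sec:examples}

Except in Section \ref{sec:every}, let $X=[0,1]^n$ and $\dd\rho=\dd x$. For a modulus $\omega$, consider the twisted $\mathcal C^1$ costs
\begin{gather}
c(x,y)=h_\omega(|x^1-y^1|)-\sum_{k=2}^nx^ky^k,\tag{E1}\label{E1}\\
c(x,y)=h_\omega(|x-y|),\tag{E2}\label{E2}
\end{gather}
where superscripts denote coordinates. They coincide for $n=1$. For $Y\subset X$, both satisfy (H3) with $L=\max\{3,\sqrt n\}$.

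\begin{lem}[Regular grids]\label{lem:grid}
Let $m\ge2$ be an integer and $\delta=1/m$. Let $Y$ consist of the centers of the $m^n$ cubes of side $\delta$ that tile $X$. Take the cost \eqref{E2}, $\psi=0$ and $v_i=y_i^1$. If $0<1-t\le\delta\omega(\delta)$, then
\[
\E(v)\le C\frac\delta{\omega(\delta)}\qquad\text{and}\qquad\kappa(0,t)\ge\frac{\omega(\delta)}{C\delta},
\]
where $C$ depends only on $n$.
\end{lem}
\begin{proof}
We have $t\ge1/2$, so $b:=\beta\delta\omega(\delta)\ge1/2$. Write a point of the $i$-th cube as $x=y_i+\delta\xi$, with $\|\xi\|_\infty=\frac12-s$ and $s\ge0$. Write any other center as $y_j=y_i+\delta k$, with $k\in\mathbb Z^n\setminus\{0\}$. Since $\|k\|_1\le|k|^2$,
\[
|\xi-k|^2-|\xi|^2\ge|k|^2-(1-2s)\|k\|_1\ge2s|k|^2 .
\]
Also $|\xi-k|+|\xi|\le2\sqrt n|k|$. Together with the triangle inequality, this gives
\[
|\xi-k|-|\xi|\ge\max\{s/\sqrt n,\ |k|-\sqrt n\}.
\]
By concavity, $h_\omega(r')-h_\omega(r)\ge\frac12(r'-r)\omega(r')$ for $r'\ge r\ge0$. As $|x-y_j|\ge\delta/2$, we get $\beta(c_j(x)-c_i(x))\ge\frac b4(|\xi-k|-|\xi|)$. Therefore
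\[
\frac{\pi_j(x)}{\pi_i(x)}\le C\,e^{-bs/(8\sqrt n)}\,e^{-|k|/16}.
\]

Summing over $k$ shows that $\pi_i\ge1/C$ on the $i$-th cube, so $\widehat\mu_i\ge\delta^n/C$. The variance of $v$ under the uniform weights is $(1-\delta^2)/12\ge1/16$. Hence $\Var_{\widehat\mu}(v)\ge1/C$.

The same estimate gives $\Var_{\pi(x)}(v)\le\sum_j\pi_j(v_j-v_i)^2\le C\delta^2e^{-bs/(8\sqrt n)}$. Under $\rho$, the variable $s$ has density at most $2n$. Thus
\[
\E(v)\le\frac{C\delta^2}{(1-t)b}=\frac{C\delta}{t\,\omega(\delta)},
\]
and both claims follow.
\end{proof}

\subsection{Problems in 1-d}

Let $n=1$, $y_i=(i-\frac12)/N$ and $\mu_i=\underline\mu=1/N$, with the cost \eqref{E2}. The cells of $\psi=0$ are the intervals of length $1/N$ centered at the $y_i$, so $\psi(1)=0$.

\begin{proposition}[Optimality of $\underline\mu/N$]\label{prop:optimal}
There is an absolute constant $C$ such that, in this example,
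\[
\lambda_{\min}(\psi(1),t)\le\frac C{\omega(1/N)}\cdot\frac{\underline\mu}N\qquad\text{whenever }0<1-t\le\frac{\omega(1/N)}N .
\]
Consequently, for any sequence $a_N\to\infty$ there is a single twisted $\mathcal C^1$ cost on $[0,1]^2$ for which no bound $\lambda_{\min}(\psi(1),t)\ge\epsilon\,a_N\,\underline\mu/N$ holds with $\epsilon>0$ independent of $N$ and $t$.
\end{proposition}
\begin{proof}
With $v$ as in Lemma \ref{lem:grid}, the vector $v-\frac12\one$ is orthogonal to $\one$ and has squared norm at least $N/16$. This gives the first claim. A modulus can tend to zero arbitrarily slowly, so we may choose one with $a_N\,\omega(1/N)\to\infty$.
\end{proof}

\begin{rem}
The proof of \cite[Theorem 2.8]{NOP} asserts that $\kappa\le\theta e^{L_cD}+1$ near $\psi(1)$, where $L_c$ is the Lipschitz constant of the cost. For $c=|x-y|^p/p$ with $1<p<2$, Lemma \ref{lem:grid} gives $\kappa(\psi(1),t)\ge N^{2-p}/C$ for $t$ close to $1$, so this assertion fails for large $N$. The example can also be checked by hand at $t=1$. By the formula in \cite[Remark 4.2]{NOP}, the Hessian is the Laplacian of a path with edge weights $1/(2\omega(\frac1{2N}))$. Its smallest nonzero eigenvalue is $2\sin^2(\frac\pi{2N})/\omega(\frac1{2N})$.
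\end{rem}

\begin{proposition}[Optimality of Theorem \ref{thm:flow}]\label{prop:flowsharp}
For the same points and cost, with $N$ even, there is $b\in\one^\perp$ such that $0<\|b\|_\infty\le2/N$ and $\|S_1b-S_10\|_\infty\ge\omega(\|b\|_\infty)/32$.
\end{proposition}
\begin{proof}
Let $\delta=1/N$. Give weight $(1+\delta)\delta$ to the first $N/2$ points and $(1-\delta)\delta$ to the others. The corresponding initial condition $b$ satisfies $\|b\|_\infty=\frac12\log\frac{1+\delta}{1-\delta}\le2\delta$. By strict convexity of the cost, the cells of $\tilde\psi=S_1b$ are consecutive intervals. The $i$-th ends at $i\delta+d_i$, where $d_i=\delta^2\min\{i,N-i\}\le\delta/2$. Hence
\[
\tilde\psi_i-\tilde\psi_{i+1}=h_\omega(\tfrac\delta2+d_i)-h_\omega(\tfrac\delta2-d_i)\ge d_i\,\omega(\delta/2).
\]
Since $\sum_id_i=1/4$, we get $\tilde\psi_1-\tilde\psi_N\ge\omega(\delta/2)/4\ge\omega(2\delta)/16$. Finally, $S_10=0$.
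\end{proof}

\subsection{Problems in $n$ dimensions}

For a given cost, let $\kappa^*(N,t)$ be the supremum of $\kappa(\psi(t),t)$ over all targets supported on at most $N$ points of $X$. Since every point lies on a trajectory, this is also the supremum of $\kappa(\psi,t)$ over all such sets $Y$ and all $\psi$.

\begin{thm}[Sharp conditioning]\label{thm:sharp}
Let $\rho$ be uniform on $[0,1]^n$. There is $C$, depending only on $n$, such that for every modulus $\omega$, every $N\ge2^n$ and every $t\in[0,1)$,
\begin{align*}
C^{-1}\,\Gamma(N,t)&\le\kappa^*(N,t)\le C\,\Gamma(N,t)&&\text{for the cost \eqref{E1}},\\
C^{-1}\,\Gamma(N^{1/n},t)&\le\kappa^*(N,t)\le C\,\Gamma(N^{1/n},t)&&\text{for the cost \eqref{E2}}.
\end{align*}
For $c=|x-y|^p/p$ with $1\le p\le2$, $\kappa^*(N,t)$ is within a factor $C$ of $\min\{N^{1/n},(1-t)^{-1/p}\}^{2-p}$.
\end{thm}
\begin{proof}
The upper bounds are Theorems \ref{thm:general} and \ref{thm:radial}. For the lower bounds, let $d=1$ for \eqref{E1} and $d=n$ for \eqref{E2}, and put $\ell=\max\{N^{-1/d},\ell_t\}$.

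If $\ell_t>1/2$, then $\omega(\ell)/\ell\le2$ and $\kappa\ge1-t\ge1/4$, which suffices. Otherwise $m=\lfloor1/\ell\rfloor\ge2$. With $\delta=1/m$ we have
\[
m^d\le N,\qquad\ell\le\delta\le2\ell,\qquad1-t\le\delta\omega(\delta).
\]
For \eqref{E2}, apply Lemma \ref{lem:grid}. For \eqref{E1}, take $y_i=((i-\frac12)\delta,0,\dots,0)$, $1\le i\le m$. Then $c_i$ depends only on $x^1$, and the one-dimensional case of the lemma applies. In both cases $\kappa^*\ge\omega(\delta)/(C\delta)\ge\omega(\ell)/(2C\ell)$.

The last claim for $p>1$ is the case $\omega(r)=r^{p-1}$. For fixed $Y,\psi$ and $t<1$, $\kappa$ is continuous in $p$. The constants do not depend on $p$, and $m$ takes finitely many values, so both bounds pass to the limit $p\to1$.
\end{proof}

\subsection{Problems with arbitrary targets}\label{sec:every}

For powers of the distance, the loss of conditioning is not special to grids. Write $W_p$ for the $p$-Wasserstein distance and $\Var_\mu(y)=\sum_i\mu_i|y_i-\sum_j\mu_jy_j|^2$.

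\begin{thm}\label{thm:every}
Assume (H1), and let $c=|x-y|^p/p$ with $1<p<2$. There is $C=C(X,\theta,p)$ such that, for every $Y\subset X$, every $\mu$ satisfying (H2) and every $t\in[1/2,1)$,
\[
\kappa(\psi(t),t)\ge\frac{\Var_\mu(y)}{C\,\big(W_p(\rho,\mu)+(1-t)^{1/p}\big)^{2-p}} .
\]
\end{thm}
\begin{proof}
Let $q=2-p\in(0,1)$. For $a,b\in\R^n$,
\begin{equation}\label{monotone}
\big\langle|a|^qa-|b|^qb,\ |a|^{-q}a-|b|^{-q}b\big\rangle\ge(1-q^2)|a-b|^2 .
\end{equation}
Indeed, by continuity we may suppose $a,b\neq0$ and write $|a|/|b|=e^u$. The left side minus the right side is
\[
q^2(|a|^2+|b|^2)-2(\cosh qu-1+q^2)\langle a,b\rangle\ge2|a||b|\big(q^2(\cosh u-1)-(\cosh qu-1)\big),
\]
which is nonnegative by comparison of power series.

Apply \eqref{parts} on $X$ with $V_i=|x-y_i|^q(x-y_i)$. We have $\dive V_i=(n+q)|x-y_i|^q$. Since $y_i\in X$ and $X$ is convex, $\langle V_i,\nu\rangle\ge0$ on $\partial X$. By \eqref{monotone}, $\Cov_\pi(V,\nabla c)\ge(1-q^2)\Var_\pi(y)$. Let $\gamma_t=\sum_i\pi_i\rho\otimes\delta_{y_i}$ be the solution of \eqref{primal}, and let $y^k\in\R^N$ be the vector of $k$-th coordinates of the points. Then
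\begin{equation}\label{moment}
\frac{\Var_\mu(y)}{\kappa(\psi(t),t)}\le\sum_{k=1}^n\E(y^k)\le\frac{\theta(n+q)}{t(1-q^2)}\int|x-y|^q\dd\gamma_t .
\end{equation}

It remains to bound the displacement. We use the block approximation of \cite{CDPS}; see \cite{MS} for related estimates. Put $r=\beta^{-1/p}\le1$ and $W=W_p(\rho,\mu)$, and let $\gamma^*$ be an optimal plan. Up to a null set, partition $X$ into at most $Cr^{-n}$ sets $A$ of positive measure and diameter at most $r$. The plan
\[
\gamma'=\sum_A\frac{\rho|_A}{\rho(A)}\otimes\gamma^*(A\times\cdot)
\]
belongs to $\Pi(\rho,\mu)$ and satisfies $\int c\dd\gamma'\le(W+r)^p$. Its density with respect to $\rho\otimes\mu$ is at most $1/\rho(A)$ on $A\times Y$, so its entropy is at most $-\sum_A\rho(A)\log\rho(A)\le\log(Cr^{-n})$. By optimality of $\gamma_t$,
\[
\beta\int c\dd\gamma_t+\Ent(\gamma_t\,|\,\rho\otimes\mu)\le\beta(W+r)^p+\log(Cr^{-n}).
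\]
On the other hand, the Gibbs variational principle and (H1) give
\[
\frac\beta2\int c\dd\gamma_t+\Ent(\gamma_t\,|\,\rho\otimes\mu)\ge-\log\int e^{-\beta c/2}\dd(\rho\otimes\mu)\ge-\log(Cr^n).
\]
Subtracting, we obtain $\int|x-y|^p\dd\gamma_t\le C(W+r)^p$. Since $q<p$ and $r\le2(1-t)^{1/p}$, Jensen's inequality and \eqref{moment} finish the proof.
\end{proof}

\begin{rem}
Let $1<p<2$, and let $\mu^N\to\rho$ weakly, with $\mu^N$ supported on $N$ points of $X$. Then $\liminf_{t\to1}\kappa(\psi(t),t)\to\infty$ as $N\to\infty$. Suppose moreover that $W_p(\rho,\mu^N)=O(N^{-1/n})$, as for a regular grid. Then Theorems \ref{thm:radial} and \ref{thm:every}, together with $\kappa\ge1-t$, show that for large $N$ the condition number is comparable to $\min\{N^{1/n},(1-t)^{-1/p}\}^{2-p}$ along the whole trajectory. The most accurate discretizations of $\rho$ thus attain the worst-case order. By contrast, if the targets stay in a compact set disjoint from $X$, then (H3) holds with $\omega(r)=r$ and $\kappa$ is bounded independently of $N$.
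\end{rem}

\appendix
\section{Proof of Theorem \ref{thm:flow}}\label{appendix}
\begin{proof}
We normalize Lebesgue measure so that $|X|=1$, and write $\osc=\max-\min$. Let $\psi=S_1a$ and $\tilde\psi=S_1b$, with weights $\mu$ and $\tilde\mu$. Put $\eta=\osc(a-b)\le2\|a-b\|_\infty$, so that $e^{-\eta}\le\tilde\mu_i/\mu_i\le e^\eta$. Define
\[
v=\tilde\psi-\psi,\qquad\varphi=\max_i(\psi_i-c_i),\qquad\tilde\varphi=\max_i(\tilde\psi_i-c_i),\qquad u=\tilde\varphi-\varphi .
\]
We have $u\ge v_i$ on $\Lag_i(\psi)$ and $u\le v_i$ on $\Lag_i(\tilde\psi)$. All these cells are nonempty, so
\[
\|v\|_\infty\le\osc v\le\osc u\le2LD .
\]
We may therefore assume that $\eta$ is positive and smaller than a constant depending on $n$ and $\theta$. Let $k_0$ be a median of $u$ for Lebesgue measure. By the symmetry between $a$ and $b$, it suffices to prove that $\max u-k_0\le C\omega(\eta)$.

\emph{Step 1: truncation.} Fix $k\in[k_0,\max u)$, and set
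\[
A_k=\{u>k\},\qquad u_k=(u-k)_+,\qquad U(k)=\int_Xu_k\dd x .
\]
Then $0<|A_k|\le1/2$. Let $i(x)$ be the smallest index with $x\in\Lag_{i(x)}(\psi)$, and let $G(x)=u_k(x)-(v_{i(x)}-k)_+\ge0$. We have
\[
\int u_k\dd\rho\le\sum_i\tilde\mu_i(v_i-k)_+\le e^\eta\sum_i\mu_i(v_i-k)_+=e^\eta\int(u_k-G)\dd\rho .
\]
Since $1-e^{-\eta}\le\eta$, (H1) gives
\begin{equation}\label{gap}
\int_XG\dd x\le\theta\eta\,U(k).
\end{equation}

\emph{Step 2: an estimate along segments.} The function
\[
\varphi_k:=\varphi+u_k=\max\{\varphi,\tilde\varphi-k\}=\max_i\big(\psi_i+(v_i-k)_+-c_i\big)
\]
is $L$-Lipschitz. For $x,z\in X$, put $x_\sigma=x+\sigma(z-x)$, $F(\sigma)=\varphi_k(x_\sigma)$ and $P(\sigma)=\varphi(x_\sigma)$. Let $s,\tau>0$ with $s+\tau\le1$. If $P$ is differentiable at $\sigma\in(0,s)$, then $P'(\sigma)=-\langle\nabla c_{i(x_\sigma)}(x_\sigma),z-x\rangle$. Using the index $i(x_\sigma)$ in the maximum that defines $F(\sigma+\tau)$, we get
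\[
F(\sigma+\tau)-F(\sigma)\ge-G(x_\sigma)+\tau P'(\sigma)-\tau LD\,\omega(\tau D).
\]
Integrate over $\sigma\in(0,s)$ and divide by $\tau$. The left side becomes
\[
\frac1\tau\int_s^{s+\tau}F-\frac1\tau\int_0^\tau F\le F(s)-F(0)+\tau LD .
\]
Since $F(\sigma)-P(\sigma)=u_k(x_\sigma)$, we arrive at
\begin{equation}\label{segment}
u_k(x)\le u_k(x_s)+\frac1\tau\int_0^sG(x_\sigma)\dd\sigma+LD\big(\tau+s\,\omega(\tau D)\big).
\end{equation}

\emph{Step 3: averaging.} Choose
\[
s=\big(\tfrac32|A_k|\big)^{1/n}\le s_0:=\big(\tfrac34\big)^{1/n},\qquad\tau=6\theta\eta(1-s_0)^{-n}s .
\]
For small $\eta$ we have $s+\tau\le1$. Integrate \eqref{segment} over $x\in A_k$ and $z\in X$. The left side gives $U(k)$.

Changing variables in $z$, the first term on the right contributes at most $|A_k|s^{-n}U(k)=\frac23U(k)$. Changing variables in $x$ and using \eqref{gap}, the second contributes at most $\frac s\tau(1-s_0)^{-n}\theta\eta\,U(k)=\frac16U(k)$. Since $\eta\le\omega(\eta)$, the third contributes at most $C\omega(\eta)\,s\,|A_k|$. Hence
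\[
U(k)\le M\,|A_k|^{1+1/n},\qquad M=C\omega(\eta).
\]
Now $U$ is Lipschitz and $U'(k)=-|A_k|$ almost everywhere. Thus
\[
\big(U^{1/(n+1)}\big)'\le-\frac{M^{-n/(n+1)}}{n+1}\qquad\text{a.e. on }(k_0,\max u).
\]
As $U(k_0)\le M$, integration gives $\max u-k_0\le(n+1)M$, which completes the proof.
\end{proof}

\end{document}
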